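# A short proof for canonical correlation regression with noisy data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meza and Singh (2025) bound the estimation error of spectrally regularized two stage least squares when low rank covariates and instruments are observed with noise. We derive their main upper bound from one matrix identity and Weyl's inequality. The key idea is to compare the covariates with a matrix that has the true singular values and the estimated singular vectors. The proof needs no Procrustes rotation and no $\sin\Theta$ theorem. It also removes two assumptions and two error terms. We give a short proof of their companion bound as well. Their lower bound is false as printed, and we prove a corrected version.

## 1 Introduction and related work

An economist with many noisy covariates and instruments will often compress both into a few principal components before running two stage least squares. Meza and Singh (2025), henceforth MS, analyze a family of such procedures, which they call canonical correlation regression. Their main upper bound (MS, Theorem 1) holds for the whole family and underlies their advice on which member to use.

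Their proof compares each factor of the estimated first stage with an oracle counterpart. Singular vectors are stable only up to rotation, so this comparison requires Procrustes rotations, a lemma of Cai and Zhang (2018), and the $\sin\Theta$ theorem of Wedin (1972). Four lemmas and a restricted eigenvalue condition then give the result. We know of no other proof. We ask whether the factors need to be compared at all.

Our first contribution is a three step proof that never compares true and estimated singular vectors (Appendix A.2). The error of least squares is the pseudo-inverse applied to the residual at the true coefficient, and that residual can be bounded directly. The resulting inequality implies Theorem 1 of MS at full strength. The same device gives their Theorem 2 in a few more lines.

Our second contribution concerns the minimax lower bound (MS, Theorem 3). It cannot be proved as printed, because it can exceed the risk of the zero estimator by any factor. We prove it after capping it at the squared radius of the parameter class and stating a normalization that its original proof uses.

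We build on the literature on principal component regression with noisy covariates. Agarwal et al. (2021) reduce prediction error to the error of the truncated design matrix. Agarwal, Shah, and Shen (2020) bound the coefficient error, and obtain a lower bound from a Gaussian location model. We carry the reduction to matrix error over to a weighted first stage with instruments.

We also borrow from matrix perturbation theory. The residual identity is standard for least squares; see Wedin (1973). Truncating a noisy low rank matrix is known to cost at most twice the norm of the noise; see, e.g., Achlioptas and McSherry (2007). Pairing sample eigenvectors with population eigenvalues and then applying Weyl's inequality is the opening step of the proof of Theorem 2 in Yu, Wang, and Samworth (2015). Our lower bound uses the hypercube method of Assouad (1983). These tools are not new. What we add is the identity (5), which makes the elementary ones sufficient for the upper bound.

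Section 2 sets up the model. Section 3 defines the estimators and restates the theorem of MS. Sections 4 and 5 give the upper and lower bounds. Section 6 is a brief discussion, and Appendix A contains the proofs.

## 2 Noisy covariates and instruments

We write $\|\cdot\|$ for the Euclidean and operator norms, $A^\dagger$ for the pseudo-inverse, and $\mathrm{proj}_A$ for the projection onto the columns of $A$. The singular values $\sigma_j(A)$ are in decreasing order. The largest is $\sigma_{\max}(A)$, the smallest nonzero one is $\sigma_{\min}(A)$, and $\kappa(A)=\sigma_{\max}(A)/\sigma_{\min}(A)$.

### 2.1 Instrumental variable model

The covariates $X\in\mathbb R^{n\times p}$ and instruments $W\in\mathbb R^{n\times q}$ are latent. The data are
$$
Y=X\beta^*+\varepsilon^*,\qquad Z_X=X+H_X,\qquad Z_W=W+H_W .
$$
As in MS, the upper bounds are conditional on $\mathcal F=(X,W,H_X,H_W)$, and the noise matrices are arbitrary. We number the assumptions as they do.

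**Assumption 1** (Parameter class). The coefficient $\beta^*$ has minimal norm given $X\beta^*$, so it lies in the row space of $X$. Moreover $\|\beta^*\|\le B$ for a fixed $B$.

**Assumption 2** (Structural disturbance). Given $\mathcal F$, the $\varepsilon_i^*$ are independent and centered, with second moments at most $\bar\sigma^2$.

MS write the centering as $\mathbb E(\varepsilon_i^*\mid W_i)=0$ within a statement that is conditional on $\mathcal F$. Their variance calculation uses it in the form above. Section 4.4 shows that their theorem requires this reading, and gives a substitute for the weaker one.

### 2.2 Main assumption: Low rank signal

**Assumption 3** (Low rank). $\operatorname{rank}(X)=k\le\ell=\operatorname{rank}(W)$.

Write the compact singular value decompositions as $X=U_*\Sigma_*V_*^\top$ and $W=\widetilde U_*\widetilde\Sigma_*\widetilde V_*^\top$. The true canonical correlations are the singular values of $M_*=\widetilde U_*^\top U_*$.

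**Assumption 4** (Relevant instruments). $\operatorname{rank}(M_*)=k$.

MS also impose a small noise condition (their Assumption 5) and a restricted eigenvalue condition (their Assumption A.1). We use neither.

## 3 Canonical correlation regression

### 3.1 Family of estimators

Let $U_k\Sigma_kV_k^\top$ and $\widetilde U_\ell\widetilde\Sigma_\ell\widetilde V_\ell^\top$ be singular value decompositions of $Z_X$ and $Z_W$, truncated after $k$ and $\ell$ terms. Ties may be broken arbitrarily. Set $M=\widetilde U_\ell^\top U_k$.

**Definition 1** (Canonical correlation regression). Let $A_L\in\mathbb R^{\ell\times\ell}$ and $A_R\in\mathbb R^{k\times k}$ be invertible weights, which may depend on $\mathcal F$. The estimator is
$$
\widehat\beta=\check P^\dagger Y,\qquad \check P=\widetilde U_\ell\Delta V_k^\top,\qquad \Delta=A_LMA_R .
$$

MS take the weights to be diagonal and positive definite. The choices $(A_L,A_R)=(I,\Sigma_k)$, $(I,I)$, and $(\widetilde\Sigma_\ell^{-1},I)$ give their PCA, whitened, and CCA estimators.

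### 3.2 Research question in detail

Let $\Pi_{\rm row}=\check P^\dagger\check P$ be the projection onto the row space of $\check P$, and let $r=\operatorname{rank}(\Delta)$. When $r=0$ we have $\Pi_{\rm row}=0$, so bounds on the projected error concern $r\ge1$. Define
$$
s=\sigma_{\min}(A_L)\,\sigma_{\min}(M)\,\sigma_{\min}(A_R),\qquad
\mathtt{NSR}_X=\frac{\|H_X\|^2}{\sigma_k(X)^2},\qquad
\mathtt{NSR}_W=\frac{\|H_W\|^2}{\sigma_\ell(W)^2}.
$$
Theorem 1 of MS states that, under their Assumptions 1–5 and A.1,
$$
\begin{aligned}
\mathbb E\|\Pi_{\rm row}(\widehat\beta-\beta^*)\|^2\lesssim{}&
\frac{\|I-A_L\|^2\sigma_{\max}(X)^2+\|A_L\|^2(\mathtt{NSR}_X+\mathtt{NSR}_W)\sigma_{\max}(X)^2+\|A_L\|^2\|\Sigma_*-A_R\|^2}{c_\ell^2c_k^2\,s^2}\\
&+\mathtt{NSR}_X\frac{\kappa(M)^2\kappa(A_L)^2\kappa(A_R)^2}{c_\ell^2c_k^2}
+\frac{\bar\sigma^2r}{c_\ell^2c_k^2\,s^2}.
\end{aligned}\tag{1}
$$
The symbol $\lesssim$ absorbs the fixed radius $B$, as it does in their proof. Each of the restricted eigenvalues $c_\ell,c_k$ has the form $\lambda_{\min}(Q^\top Q)$, where $Q$ consists of some rows of a matrix with orthonormal columns. Hence $c_\ell,c_k\le1$, which is all we need to know about them.

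Our goal is a simple proof of (1).

## 4 Upper bound on estimation error

### 4.1 Key quantities

The number $s$ measures the strength of the weighted first stage. Its error is measured by
$$
b=\|I-A_L\|\,\sigma_{\max}(X)+2\|A_L\|\,\|H_X\|+\|A_L\|\,\|\Sigma_*-A_R\| .
$$
The three summands come from the left weight, the covariate noise, and the right weight.

### 4.2 Decomposing mean square error

Since $\widehat\beta$ lies in the row space of $\check P$,
$$
\|\widehat\beta-\beta^*\|^2=\|\Pi_{\rm row}(\widehat\beta-\beta^*)\|^2+\|(I-\Pi_{\rm row})\beta^*\|^2 .
$$
The first term is the subject of (1).

The second term is the left side of Theorem 2 of MS. They split $I-\Pi_{\rm row}$ into two mutually orthogonal projections, $\Pi_{\rm null}$ and $\Pi_\perp$, and subtract oracle versions of each. The oracle versions annihilate $\beta^*$ under Assumptions 1 and 4.

### 4.3 Main result

**Theorem 1** (Projected mean square error). Under Assumptions 1–3,
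$$
\mathbb E\|\Pi_{\rm row}(\widehat\beta-\beta^*)\|^2\le\frac{B^2b^2+\bar\sigma^2r}{s^2}.
$$
In particular, (1) holds with the constant $\max(6B^2,1)$.

Theorem 1 improves on (1) in three ways:

- The second term of (1), which MS call the conditioning bias, is absent.
- The term in $\mathtt{NSR}_W$ is absent. Instrument noise matters only through $M$ and the weights.
- Covariate noise enters as $\|H_X\|^2$, which is smaller than $\mathtt{NSR}_X\,\sigma_{\max}(X)^2$ by the factor $\kappa(X)^2$.

**Theorem 2** (Remaining mean square error). Under Assumptions 1, 3, and 4,
$$
\|(I-\Pi_{\rm row})\beta^*\|^2\le\frac{8B^2(\mathtt{NSR}_X+\mathtt{NSR}_W)}{\sigma_k(M_*)^2}.
$$
If $r=k$, the right side can be replaced by $4B^2\,\mathtt{NSR}_X$.

Up to a constant, the bound in Theorem 2 of MS is this one multiplied by $\kappa(W)^2\kappa(X)^2\ge1$, plus a nonnegative term. Their theorem therefore follows.

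### 4.4 Endogenous disturbances

Suppose that $\varepsilon^*$ is centered given $W$ but not given $\mathcal F$. Then (1) can fail.

**Example 1** (Centering given $W$ is not enough). Let $\xi$ be a uniform random sign, $\mathbf 1\in\mathbb R^n$ the vector of ones, and $e_1$ the first coordinate vector. Take
$$
W=\mathbf 1e_1^\top,\quad X=\xi\mathbf 1e_1^\top,\quad \varepsilon^*=\xi\mathbf 1,\quad H_X=H_W=0,\quad A_L=1,\quad A_R=\sqrt n .
$$
Then $\mathbb E(\varepsilon^*\mid W)=0$. Given $\mathcal F$, the $\varepsilon^*_i$ are constants, hence independent, and $\bar\sigma=1$. Since $\check P=X$, the error is $X^\dagger\varepsilon^*=e_1$. The left side of (1) equals $1$, while the right side is of order $1/n$.

Our proof is deterministic until its last step, so it adapts to a moment condition given $W$ alone.

**Corollary 1** (Endogeneity). Suppose Assumptions 1 and 3 hold and $\mathbb E(\varepsilon^*\varepsilon^{*\top}\mid W)\preceq\bar\sigma^2I$. For $\delta\in(0,1)$, with probability at least $1-\delta$ given $W$,
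$$
\|\Pi_{\rm row}(\widehat\beta-\beta^*)\|\le\frac{Bb+\bar\sigma\sqrt{2/\delta}\,\big(\sqrt\ell+2\sqrt{n\,\mathtt{NSR}_W}\big)}{s}.
$$

Here the dependence of $(X,H_X,H_W)$ on $\varepsilon^*$ is unrestricted.

## 5 Lower bound on estimation error

In this section, the entries of $\varepsilon^*$, $H_X$, and $H_W$ are independent centered Gaussians with positive variances $\sigma_\varepsilon^2$, $\sigma_X^2$, and $\sigma_W^2$. Expectations average over all three.

Theorem 3 of MS asserts that, under Assumption 1, the minimax risk is at least a constant times
$$
L=\max\left\{\frac{r_*\sigma_\varepsilon^2}{t^2-r_*\sigma_X^2/8},\ \frac{r_*\sigma_\varepsilon^2}{t^2}\right\},
\qquad t=\frac{\sigma_{\max}(M_*)}{\sigma_{\min}(W)},\qquad r_*=\operatorname{rank}(M_*)\le k .
$$
This cannot hold in general. The estimator $\widehat\beta=0$ has risk at most $B^2$, whereas scaling up $W$ sends $L$ to infinity.

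To state a correct bound, fix $W$, $U_*$, and $\Sigma_*$. Let $\mathcal R=\inf_{\widehat\beta}\sup\mathbb E\|\widehat\beta-\beta\|^2$, where the infimum is over all functions of $(Y,Z_X,Z_W)$ and the supremum is over
$$
\big\{(X,\beta):\ X=U_*\Sigma_*V^\top,\ V^\top V=I_k,\ \beta\in\operatorname{span}(V),\ \|\beta\|\le B\big\}.
$$
As in the packing of MS, both $X$ and $\beta$ vary. Every quantity in $L$ is constant on this class.

**Theorem 3** (Minimax lower bound). In the Gaussian model,
$$
\mathcal R\ge\frac17\min\left[B^2,\ \max\left\{\frac{k\sigma_\varepsilon^2}{\sigma_{\max}(X)^2},\ \frac{(p-k)B^2\sigma_X^2}{\sigma_k(X)^2}\right\}\right].
$$
In particular, if $p\ge2k$ and $\sigma_{\max}(X)\le t$, then $\mathcal R\ge\min(B^2,L)/14$.

**Remark 1** (The side conditions). MS assume $k\ll p$. Their proof also places the columns of $X$ in the span of $W$ and identifies the singular values of $W^\top X$ with the canonical correlations. This forces $\sigma_{\max}(X)\le\|W^\dagger\|\|W^\top X\|=t$.

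Some restriction on the scale of $X$ is necessary. Use $Z_X$ as its own instrument, with weights $(I,\Sigma_*)$. Theorems 1 and 2 give $\mathcal R\le(8B^2\,\mathbb E\|H_X\|^2+k\sigma_\varepsilon^2)/\sigma_k(X)^2$. This tends to zero as $X$ is scaled up, while $L$ does not change.

## 6 Discussion

The upper bound of MS rests on two facts: the denoised covariate matrix is close to the true one, and the weighted first stage can be inverted on its row space at cost $1/s$. The distance between true and estimated subspaces is needed only for the remaining error and for endogenous disturbances. In both cases it follows from the same application of Weyl's inequality.

## References

Achlioptas, D. and McSherry, F. (2007). Fast computation of low-rank matrix approximations. *Journal of the ACM*, 54(2).

Agarwal, A., Shah, D., and Shen, D. (2020). On model identification and out-of-sample prediction of principal component regression: Applications to synthetic controls. arXiv:2010.14449.

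Agarwal, A., Shah, D., Shen, D., and Song, D. (2021). On robustness of principal component regression. *Journal of the American Statistical Association*, 116. arXiv:1902.10920.

Assouad, P. (1983). Deux remarques sur l'estimation. *Comptes Rendus de l'Académie des Sciences, Série I*, 296:1021–1024.

Cai, T. T. and Zhang, A. (2018). Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. *Annals of Statistics*, 46:60–89.

Horn, R. A. and Johnson, C. R. (1991). *Topics in Matrix Analysis*. Cambridge University Press.

Meza, I. and Singh, R. (2025). Canonical correlation regression with noisy data. arXiv:2512.22697.

Wedin, P.-Å. (1972). Perturbation bounds in connection with singular value decomposition. *BIT*, 12:99–111.

Wedin, P.-Å. (1973). Perturbation theory for pseudo-inverses. *BIT*, 13:217–232.

Yu, Y., Wang, T., and Samworth, R. J. (2015). A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika*, 102:315–323. arXiv:1405.0680.

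## Appendix A Proofs

### A.1 Standard facts

We use two textbook inequalities (Horn and Johnson, 1991, Theorem 3.3.16). The first is Weyl's. For conformable matrices and every $j$,
$$
|\sigma_j(A+H)-\sigma_j(A)|\le\|H\|,\qquad \sigma_j(CAC')\le\|C\|\,\sigma_j(A)\,\|C'\| .\tag{2}
$$

### A.2 Projected error

*Proof of Theorem 1.*

**1. Denoising.** Let $X^\circ=U_k\Sigma_*V_k^\top$, and let $u_j,v_j$ be the singular vectors of $Z_X$. Since $\sigma_j(X)=0$ for $j>k$, we have $Z_X-X^\circ=\sum_j\{\sigma_j(Z_X)-\sigma_j(X)\}u_jv_j^\top$. By Weyl's inequality this matrix has norm at most $\|H_X\|$. Therefore
$$
\|X-X^\circ\|\le2\|H_X\| .\tag{3}
$$

**2. The residual.** Let $D=\widetilde U_\ell^\top X-\Delta V_k^\top$. Since $\check P^\dagger=V_k\Delta^\dagger\widetilde U_\ell^\top$,
$$
\Pi_{\rm row}(\widehat\beta-\beta^*)=\check P^\dagger(Y-\check P\beta^*)=V_k\Delta^\dagger\big(D\beta^*+\widetilde U_\ell^\top\varepsilon^*\big).\tag{4}
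$$
Because $\widetilde U_\ell^\top X^\circ=M\Sigma_*V_k^\top$, the following sum telescopes:
$$
D=(I-A_L)\widetilde U_\ell^\top X+A_L\widetilde U_\ell^\top(X-X^\circ)+A_LM(\Sigma_*-A_R)V_k^\top .\tag{5}
$$
By (3) and $\|M\|\le1$, we obtain $\|D\|\le b$.

**3. Expectation.** The matrix $M=A_L^{-1}\Delta A_R^{-1}$ has rank $r$, so (2) gives $\sigma_r(\Delta)\ge s$. Thus $\Delta^\dagger$ has rank $r$ and norm at most $1/s$. Given $\mathcal F$, the vector $\widetilde U_\ell^\top\varepsilon^*$ is centered with covariance at most $\bar\sigma^2I$. By (4),
$$
\mathbb E\|\Pi_{\rm row}(\widehat\beta-\beta^*)\|^2\le\|\Delta^\dagger D\beta^*\|^2+\bar\sigma^2\|\Delta^\dagger\|_{\rm Fr}^2\le\frac{B^2b^2+\bar\sigma^2r}{s^2}.
$$

To deduce (1), note that $\|H_X\|^2\le\mathtt{NSR}_X\,\sigma_{\max}(X)^2$. By Cauchy–Schwarz, $b^2$ is then at most $1^2+2^2+1^2=6$ times the first numerator in (1). Finally, $c_\ell c_k\le1$. ∎

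### A.3 Remaining error

*Proof of Theorem 2.* Put $\eta_X=2\sqrt{\mathtt{NSR}_X}$ and $\eta_W=2\sqrt{\mathtt{NSR}_W}$. Since $I-U_kU_k^\top$ annihilates $X^\circ$,
$$
(I-U_kU_k^\top)U_*=(I-U_kU_k^\top)(X-X^\circ)V_*\Sigma_*^{-1}.
$$
Apply (3), and repeat the argument for $X^\top$ and for $W$. This gives
$$
\|(I-U_kU_k^\top)U_*\|\le\eta_X,\quad \|(I-V_kV_k^\top)V_*\|\le\eta_X,\quad \|(I-\widetilde U_\ell\widetilde U_\ell^\top)\widetilde U_*\|\le\eta_W .\tag{6}
$$

If $r=k$, then $\Pi_{\rm row}=V_kV_k^\top$. Since $\beta^*=V_*V_*^\top\beta^*$, (6) gives $\|(I-\Pi_{\rm row})\beta^*\|\le B\eta_X$. Both claims follow, because $\sigma_k(M_*)\le1$.

If $r<k$, then $N=\widetilde U_*^\top\widetilde U_\ell MU_k^\top U_*$ has rank less than $k$, and
$$
M_*-N=\widetilde U_*^\top(I-\widetilde U_\ell\widetilde U_\ell^\top)U_*+\widetilde U_*^\top\widetilde U_\ell\widetilde U_\ell^\top(I-U_kU_k^\top)U_* .
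$$
Weyl's inequality and (6) give $\sigma_k(M_*)^2\le(\eta_W+\eta_X)^2\le8(\mathtt{NSR}_X+\mathtt{NSR}_W)$. The claimed bound is then at least $B^2$, so it holds trivially. ∎

### A.4 Endogeneity

*Proof of Corollary 1.* Identity (4) and the bounds $\|D\|\le b$ and $\|\Delta^\dagger\|\le1/s$ are deterministic. The projected error is therefore at most $(Bb+\|\widetilde U_\ell^\top\varepsilon^*\|)/s$.

Let $W^\circ=\widetilde U_\ell\widetilde\Sigma_*\widetilde V_\ell^\top$. As in (3), $\|W-W^\circ\|\le2\|H_W\|$. Also
$$
(I-\mathrm{proj}_W)\widetilde U_\ell=(I-\mathrm{proj}_W)(W^\circ-W)\widetilde V_\ell\widetilde\Sigma_*^{-1}.
$$
Hence $\|\widetilde U_\ell^\top\varepsilon^*\|\le\|\mathrm{proj}_W\varepsilon^*\|+2\sqrt{\mathtt{NSR}_W}\,\|\varepsilon^*\|$.

Given $W$, the means of $\|\mathrm{proj}_W\varepsilon^*\|^2$ and $\|\varepsilon^*\|^2$ are at most $\ell\bar\sigma^2$ and $n\bar\sigma^2$. Apply Markov's inequality to each at level $\delta/2$. ∎

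### A.5 Lower bound

*Proof of Theorem 3.* Let $e_1,\dots,e_p$ be the standard basis, and let $u$ be the last column of $U_*$.

**1. Hidden signs.** Draw $\omega$ uniformly from $\{-1,1\}^m$, and suppose that $m$ specified coordinates of $\beta$ equal $h\omega_1,\dots,h\omega_m$. Suppose also that the data are equivalent to $(a_j\omega_j+g_j)_{j\le m}$ together with variables independent of $(\omega,g)$. Here $0\le a_j\le1$, and $g$ is a standard Gaussian vector independent of $\omega$.

The best guess of $\omega_j$ is the sign of $a_j\omega_j+g_j$. It errs with probability $\Phi(-a_j)\ge\Phi(-1)>1/7$, where $\Phi$ is the standard normal distribution function. A coordinate of $\widehat\beta$ with the wrong sign has squared error at least $h^2$. Hence $\mathcal R\ge mh^2/7$.

**2. Signs in the outcome.** Take $m=k$ and
$$
h=\min\{B/\sqrt k,\ \sigma_\varepsilon/\sigma_{\max}(X)\},\qquad \beta=h\sum_{j\le k}\omega_je_j,\qquad V=(e_1,\dots,e_k).
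$$
Only the component $U_*^\top Y$ of the data depends on $\omega$. Step 1 applies with $a_j=h\sigma_j(X)/\sigma_\varepsilon$.

**3. Signs in the covariates.** If $p>k$, take $m=p-k$, $h=B\min\{1/\sqrt m,\ \sigma_X/\sigma_k(X)\}$, and
$$
\beta=\sqrt{B^2-mh^2}\,e_k+h\sum_{j\le m}\omega_je_{k+j},\qquad V=(e_1,\dots,e_{k-1},\beta/B).
$$
Now $X\beta=B\sigma_k(X)u$ for every $\omega$. Only the components $u^\top Z_Xe_{k+j}$ of the data depend on $\omega$. Step 1 applies with $a_j=h\sigma_k(X)/(B\sigma_X)$. Steps 2 and 3 together prove the first claim.

**4. Comparison with $L$.** Suppose $p\ge2k$ and $\sigma_{\max}(X)\le t$. If $t^2\ge r_*\sigma_X^2/4$, then $L\le2r_*\sigma_\varepsilon^2/t^2\le2k\sigma_\varepsilon^2/\sigma_{\max}(X)^2$, and the first claim gives $\mathcal R\ge\min(B^2,L)/14$. Otherwise $\sigma_k(X)^2\le t^2<(p-k)\sigma_X^2$, and the first claim gives $\mathcal R\ge B^2/7$. ∎
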